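\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}

\newcommand{\wl}{\mathbf{WL}}
\newcommand{\el}{\mathbf{EL}}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}

\title{The Exact Welfare Loss of Continuous Thiele's Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{Continuous Thiele's Rule} divides a budget among $m$ alternatives by maximizing $\sum_i f(\pi^i)$, where $\pi^i$ is the overlap of the outcome with agent $i$'s ideal division and $f$ is increasing, twice differentiable and strictly concave. For every such $f$ and every $m$, we determine the worst-case welfare loss over all numbers of agents. Single-minded profiles already realize this worst case, as Wagner and Meir conjectured. If the Inequality Aversion of $f$ is at most $\lambda$, the guaranteed fraction of the optimal welfare is asymptotically $(1+\lambda)(\lambda m)^{-\lambda/(1+\lambda)}$ as $m\to\infty$. The previously stated guarantee is of order $m^{-\lambda}$, and we show that it is false for some $\lambda$ and $m$. We also sharpen the bounds on Average Fair Share and on egalitarian loss. For constant Inequality Aversion $\lambda$, the former is exact when $\lambda\le1$ and $m$ is unrestricted, and the latter is exact when $\lambda\le2$.
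\end{abstract}

\section{Introduction}

In distribution aggregation, a community has to split a divisible public resource, such as money or time, among several uses. Each member proposes a split, and a voting rule turns the proposals into one outcome. A planner who chooses the rule would like to know how much total satisfaction it may give up, and what protection it offers to groups and individuals in return.

\subsection{Preference Modeling}
We use the \emph{overlap} utilities of Goel et al.\ \cite{goel}. An agent who proposes $x^i$ gets satisfaction $\sum_j\min(x^i_j,x_j)$ from the outcome $x$. This equals $1-\frac12\|x^i-x\|_1$, so agents rank outcomes by $\ell_1$ distance. Our main theorem also holds for approval utilities, where an agent's satisfaction is the amount spent on the alternatives she approves.

\subsection{Conflicting Demands and Their Trade-offs}
Total welfare, representation of groups and the welfare of the worst-off agent favor different rules. Wagner and Meir \cite{wm} proposed to move between these goals with \emph{Continuous Thiele's Rules} (CTRs), which maximize the sum of a concave function $f$ of the satisfactions. In terms of the \emph{Inequality Aversion} $IAV_f(t)=-tf''(t)/f'(t)$, they state three guarantees for $n$ agents and $m$ alternatives.
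\begin{itemize}
\item If $IAV_f\le\lambda$, the welfare loss is at most $\lambda m^\lambda/(\lambda m^\lambda+\lambda+1)$ \cite[Theorem 7]{wm}.
\item If $\lambda\le IAV_f\le1$, every $\alpha$-cohesive group has average satisfaction at least $\alpha^{1/\lambda}$ \cite[Theorem 9]{wm}. This approximates \emph{Average Fair Share} (AFS).
\item If $IAV_f\ge\lambda$, the egalitarian loss is at most an explicit function $\gamma(m,n,\lambda)$ \cite[Theorem 12]{wm}.
\end{itemize}
They conjecture that both losses are largest on \emph{single-minded} profiles, in which each agent wants the whole budget spent on one alternative.

\subsubsection{Contribution}
Our main result (Theorem~\ref{thm:main}) replaces the welfare bound by an identity. For every CTR, the supremum of the welfare loss over profiles with $m$ alternatives and any number of agents is
\[
1-\inf_{z}\ f'(z_1)\sum_{j=1}^m\frac{z_j}{f'(z_j)},
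\]
where $z$ ranges over allocations with positive coordinates. Single-minded profiles have the same supremum. This proves the welfare conjecture when the number of agents is unrestricted.

The identity gives the best possible bound under $IAV_f\le\lambda$, for all $m$ and $\lambda$ (Theorem~\ref{thm:iav}). For fixed $\lambda$, the guaranteed fraction of the optimal welfare improves from order $m^{-\lambda}$ to order $m^{-\lambda/(1+\lambda)}$. The result is also a correction, since the earlier bound fails for some parameters (Example~\ref{ex:false}).

We then strengthen the other two guarantees under their original hypotheses. For constant Inequality Aversion $\lambda\le1$ we find the exact AFS guarantee over all $n$ and $m$ (Theorem~\ref{thm:afs}). In particular, these rules meet the full AFS demand for every $\alpha\ge2/3$. Our egalitarian bound (Theorem~\ref{thm:egal}) does not depend on $m$. It is best possible for $\lambda\le2$, and within a factor $1+1/n$ of best possible for every $\lambda$ when $m\ge n$. For fixed $n$, the egalitarian half of the conjecture is false (Example~\ref{ex:egal}).

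\subsection{Related Work}
The model and the first order conditions come from \cite{wm}. A later version of that paper \cite{wm2} also treats Individual Fair Share. All our comparisons and statement numbers refer to the arXiv version.

Michorzewski, Peters and Skowron \cite{mps} bound the welfare and group fairness of the analogous rules under approval utilities, where AFS and its satisfaction by the Nash rule are due to Aziz, Bogomolnaia and Moulin \cite{abm}. They place the welfare guarantee of the Nash rule between $2/\sqrt m-2/m$ and $2/\sqrt m$. Corollary~\ref{cor:approval} gives the exact guarantee of every CTR in that model.

For overlap utilities, Cembrano, Freeman, Schmidt-Kraepelin and Utke \cite{cfsu} show that the price of single-minded proportionality is exactly $(\sqrt m+1)/2$, and they give a general sufficient condition for a rule to have optimal welfare among proportional rules. The constant that we obtain at $\lambda=1$ is therefore theirs. Our theorem covers the whole CTR class, whose other members are not proportional for $m>2$ \cite{wm}. Like \cite{goel,cfsu}, we measure welfare by counting the supporters of each marginal unit of spending.

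Constant Inequality Aversion is known in resource allocation as $\alpha$-fairness. Bertsimas, Farias and Trichakis \cite{bft} bound its utilitarian and egalitarian losses on general convex utility sets in terms of $n$. For $\lambda\ge1$, our egalitarian argument follows their first order approach and leads to the same one-variable function, which overlap utilities let us optimize over a shorter interval. When the optimum is interior, the resulting upper bound for constant Inequality Aversion is theirs. What we add there is the shorter interval, the case $\lambda<1$, general $f$, and matching overlap profiles.

\section{Preliminaries}

The agents are $[n]=\{1,\dots,n\}$ and the alternatives are $[m]$, with $m\ge2$. For nonnegative vectors, $|y|=\sum_jy_j$, and $y\cap z$ is the coordinatewise minimum. We write $t_+=\max(t,0)$. An \emph{allocation} is a point of $\Delta^m=\{y\in\mathbb R^m_+:|y|=1\}$. A \emph{profile} $\vec x=(x^1,\dots,x^n)$ lists the agents' ideal allocations, and it is \emph{single-minded} if they are all unit vectors. The \emph{satisfaction} of agent $i$ is $\pi^i_x=|x^i\cap x|$, a concave function of $x$.

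\subsection{Aggregation Rules and Their Guarantees}
An aggregation rule maps profiles to allocations. We evaluate its output $x$ in three ways.
\begin{itemize}
\item The \emph{welfare} is $W(x)=\sum_i\pi^i_x$, and the \emph{welfare loss} is $\wl(x)=1-W(x)/\max_yW(y)$.
\item For $\alpha\in(0,1)$, a set $s\subseteq[n]$ is \emph{$\alpha$-cohesive} if $|s|\ge\alpha n$ and $|\bigcap_{i\in s}x^i|\ge\alpha$. AFS asks that its average satisfaction $\pi^s_x=\frac1{|s|}\sum_{i\in s}\pi^i_x$ be at least $\alpha$.
\item The \emph{egalitarian loss} is $\el(x)=1-\min_i\pi^i_x/\max_y\min_i\pi^i_y$.
\end{itemize}

\section{Continuous Thiele's Rules}

\begin{definition}[\cite{wm}]
Let $f:(0,1]\to\mathbb R$ be increasing, twice differentiable and strictly concave. Define $f(0)$ and $f'(0)$ as limits, which may be infinite. The CTR of $f$ selects
\[T_f(\vec x)\in\arg\max_{x\in\Delta^m}\sum_if(\pi^i_x).\]
\end{definition}

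All maximizers give the same satisfactions, since otherwise the midpoint of two of them would be strictly better. Tie-breaking is therefore irrelevant. Note that $f'>0$ on $[0,1)$.

\subsection{Optimal Allocations}
Given an allocation $x$, call $w_i=f'(\pi^i_x)$ the \emph{weight} of agent $i$, and put
\[
s^\up_j=\{i:x^i_j>x_j\},\quad s^\dn_j=\{i:x^i_j\ge x_j\},\quad
mc^\up_j=\sum_{i\in s^\up_j}w_i,\quad mc^\dn_j=\sum_{i\in s^\dn_j}w_i.
\]
The weights are finite at an optimum. This is clear if $f(0)=-\infty$. Otherwise, suppose that $f'(0)=\infty$ and some agent has satisfaction $0$. Moving an $\varepsilon$ fraction of the way to the uniform allocation raises her term by at least $f(\varepsilon/m)-f(0)$ and lowers the other terms by $O(\varepsilon)$. For small $\varepsilon$ this is an improvement.

\begin{proposition}[MRS condition, cf.\ \cite{wm}]\label{prop:mrs}
An allocation $x$ with finite weights is optimal if and only if
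\begin{equation}\label{eq:mrs}
mc^\up_k\le mc^\dn_j\qquad\text{for all $k$ and all $j$ with }x_j>0.
\end{equation}
In that case, every $y\in\Delta^m$ satisfies
\begin{equation}\label{eq:vi}
\sum_iw_i(\pi^i_y-\pi^i_x)\le0.
\end{equation}
\end{proposition}
\begin{proof}
The one-sided derivative of the objective at $x$ towards $y$ is
\[\sum_kmc^\up_k(y_k-x_k)_+-\sum_jmc^\dn_j(x_j-y_j)_+.\]
By concavity, $x$ is optimal exactly when this is nonpositive for all $y$. Condition \eqref{eq:mrs} is sufficient because the total increase equals the total decrease. Its necessity follows from a small transfer from $j$ to $k$, and is trivial for $j=k$. Finally, the derivative of the concave function $\pi^i$ towards $y$ is at least $\pi^i_y-\pi^i_x$, which gives \eqref{eq:vi}.
\end{proof}

\section{Utilitarian vs.\ Egalitarian Welfare}

\begin{definition}[Inequality Aversion]
For $t\in(0,1)$, let $IAV_f(t)=-tf''(t)/f'(t)$.\footnote{The displayed definition in \cite{wm} interchanges $f'$ and $f''$. The proofs there use the form given here.} Bounds on $IAV_f$ are meant to hold on all of $(0,1)$. For $\lambda>0$, the \emph{power rule} is the CTR of a function $f_\lambda$ with $f'_\lambda(t)=t^{-\lambda}$.
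\end{definition}

The power rule has constant Inequality Aversion $\lambda$, and $f_1=\ln$ gives the Nash rule. On a single-minded profile where alternative $j$ has $n_j$ supporters, \eqref{eq:mrs} shows that the power rule makes $x_j$ proportional to $n_j^{1/\lambda}$.

\begin{lemma}[\cite{wm}]\label{lem:iav}
If $IAV_f\le\lambda$, then $t^\lambda f'(t)$ is nondecreasing on $(0,1]$. If $IAV_f\ge\lambda$, it is nonincreasing.
\end{lemma}
\begin{proof}
Its derivative on $(0,1)$ is $t^{\lambda-1}f'(t)(\lambda-IAV_f(t))$.
\end{proof}

In particular, $IAV_f\ge\lambda>0$ implies $f'(0)=\infty$, so all satisfactions under $T_f$ are then positive.

\subsection{Welfare Loss}

\begin{definition}
For a CTR $T_f$, let
\[
R_f(m)=\inf\Big\{f'(z_1)\sum_{j=1}^m\frac{z_j}{f'(z_j)}\ :\ z\in\Delta^m,\ z_j>0\text{ for all }j\Big\}.
\]
\end{definition}

The uniform vector shows that $R_f(m)\le1$. Since $f'$ decreases, we may restrict the infimum to vectors whose largest coordinate is $z_1$. Since $t/f'(t)\to0$ as $t\to0$, continuity gives
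\begin{equation}\label{eq:closure}
f'(a)\sum_{j:z_j>0}\frac{z_j}{f'(z_j)}\ge R_f(m)
\qquad\text{whenever }z\in\Delta^m,\ a=\max_jz_j,\ f'(a)>0.
\end{equation}

\begin{theorem}[Exact welfare loss]\label{thm:main}
For every CTR and every profile with $m$ alternatives, $x=T_f(\vec x)$ satisfies
\[\wl(x)\le1-R_f(m).\]
For every $f$ and $m$, single-minded profiles with sufficiently many agents come arbitrarily close to this bound.
\end{theorem}

The proof looks at a largest group of agents who all want more of the same alternative. Whenever some of them do not support a unit of spending, the MRS condition forces agents outside the group to support it. We credit this outside support to the dissenting members. Each member's total credit is then at least the quantity in \eqref{eq:closure}, for a vector $z$ built from her own proposal.

\begin{proof}
Write $R=R_f(m)$. Suppose first that $f'(x_j)=0$ for some $j$. Then $x_j=1$ and $mc^\dn_j=0$, so all $mc^\up_k$ vanish. An agent with satisfaction below $1$ has positive weight and lies in some $s^\up_k$. Hence there is no such agent, and $\wl(x)=0$. From now on, $f'(x_j)>0$ for all $j$.

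\emph{Step 1: truncating the support.}
For $\tau\in(0,1]$, let $S_j(\tau)=\{i:x^i_j\ge\tau\}$. Every allocation $y$ satisfies
\[W(y)=\sum_j\int_0^{y_j}|S_j(\tau)|\,d\tau.\]
Let $s=s^\up_k$ be a largest set among $s^\up_1,\dots,s^\up_m$, and define
\[
B=\sum_j\int_0^{x_j}\min\big(|S_j(\tau)|,|s|\big)\,d\tau,\qquad
E=\sum_j\int_0^{x_j}\big(|S_j(\tau)|-|s|\big)_+\,d\tau.
\]
Then $W(x)=B+E$. For $\tau>x_j$ we have $S_j(\tau)\subseteq s^\up_j$, so $|S_j(\tau)|\le|s|$. Thus every allocation $y$ has
\[W(y)\le|s|+\sum_j\int_0^{y_j}\big(|S_j(\tau)|-|s|\big)_+\,d\tau\le|s|+E.\]
As $R\le1$, it suffices to prove $B\ge R|s|$.

\emph{Step 2: crediting the dissenters.}
Fix $j$ and $0<\tau\le x_j$, and put $S=S_j(\tau)$, so that $s^\dn_j\subseteq S$. Cancel the common agents in $mc^\up_k\le mc^\dn_j$. Every member of $s^\dn_j$ has satisfaction at least $x_j$, so
\[
\sum_{i\in s\setminus S}w_i\le\sum_{i\in s\setminus s^\dn_j}w_i\le\sum_{i\in s^\dn_j\setminus s}w_i\le|S\setminus s|\,f'(x_j).
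\]
Set $c_{ij}=\min(1,w_i/f'(x_j))$. Then
\[
\min(|S|,|s|)\ge|s\cap S|+\sum_{i\in s\setminus S}c_{ij}.
\]
Indeed, the right side is at most $|S|$ by the previous display, and at most $|s|$ because $c_{ij}\le1$. Integrating over $\tau\in(0,x_j]$ and summing over $j$ gives
\[
B\ge\sum_{i\in s}h_i,\qquad\text{where}\quad h_i=\pi^i_x+\sum_{j:x_j>0}c_{ij}\,(x_j-x^i_j)_+ .
\]

\emph{Step 3: bounding each credit.}
Fix $i\in s$. We show that $h_i\ge R$. This is clear if $\pi^i_x=1$, so assume $\pi^i_x<1$. Define
\[z_k=\pi^i_x,\qquad z_j=(x_j-x^i_j)_+\quad(j\ne k).\]
We have $\sum_j(x_j-x^i_j)_+=1-\pi^i_x$, and the term $j=k$ vanishes because $i\in s^\up_k$. Hence $z\in\Delta^m$.

Let $a=\max_jz_j$. Either $a=\pi^i_x<1$ or $a\le x_j$ for some $j$, so $f'(a)>0$. For $j\ne k$ with $z_j>0$, monotonicity of $f'$ gives
\[w_i\ge f'(a),\qquad f'(x_j)\le f'(z_j),\qquad f'(a)\le f'(z_j).\]
Therefore $c_{ij}\ge f'(a)/f'(z_j)$. If $z_k>0$, we also have $1\ge f'(a)/f'(z_k)$. By \eqref{eq:closure},
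\[h_i\ge f'(a)\sum_{j:z_j>0}\frac{z_j}{f'(z_j)}\ge R.\]
Thus $B\ge R|s|$, which proves the upper bound.

\emph{Step 4: tightness.}
Take $z\in\Delta^m$ with positive coordinates, and let $p\in\Delta^m$ be proportional to $(1/f'(z_j))_j$. Then $z$ is the unique maximizer of $\sum_jp_jf(y_j)$ on $\Delta^m$. Consider a sequence of single-minded profiles whose vectors of supporter shares tend to $p$. Any limit point $z^*$ of the outcomes satisfies $\sum_jp_jf(z^*_j)\ge\sum_jp_jf(z_j)$, so the outcomes tend to $z$. Their welfare per agent tends to $\sum_jp_jz_j$. Spending everything on alternative $1$ gives welfare per agent tending to $p_1$. The ratio of these limits is $f'(z_1)\sum_jz_j/f'(z_j)$, and taking the infimum over $z$ completes the proof.
\end{proof}

We next evaluate the formula in terms of Inequality Aversion.

\begin{definition}
For $\lambda>0$, let $L(m,\lambda)$ be the unique solution in $(0,1)$ of
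\begin{equation}\label{eq:L}
L=\lambda(m-1)\Big(\frac{1-L}{1+\lambda}\Big)^{1+1/\lambda}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:iav}
Let $x=T_f(\vec x)$ with $IAV_f\le\lambda$. Then
\[\wl(x)\le L(m,\lambda).\]
For every $m$ and $\lambda$, the supremum of the welfare loss of $T_{f_\lambda}$ over all numbers of agents and all profiles equals $L(m,\lambda)$.
\end{theorem}
\begin{proof}
Let $z$ be a positive allocation with largest coordinate $z_1$, and put $t_j=z_j/z_1$. By Lemma~\ref{lem:iav},
\[
f'(z_1)\sum_j\frac{z_j}{f'(z_j)}\ge\sum_jz_jt_j^\lambda=\frac{1+\sum_{j\ge2}t_j^{1+\lambda}}{1+\sum_{j\ge2}t_j},
\]
with equality for $f_\lambda$. Write $L=L(m,\lambda)$, and define $t\in(0,1)$ by $(1+\lambda)t^\lambda=1-L$. Then \eqref{eq:L} reads $L=\lambda(m-1)t^{1+\lambda}$. The tangent at $t$ to the convex function $\tau\mapsto\tau^{1+\lambda}$ gives $t_j^{1+\lambda}\ge(1-L)t_j-\lambda t^{1+\lambda}$. Summing over $j\ge2$,
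\[1+\sum_{j\ge2}t_j^{1+\lambda}\ge(1-L)\Big(1+\sum_{j\ge2}t_j\Big),\]
with equality when $t_2=\dots=t_m=t$. Thus $R_f(m)\ge1-L=R_{f_\lambda}(m)$, and Theorem~\ref{thm:main} applies.
\end{proof}

At $\lambda=1$, equation \eqref{eq:L} gives $1-L=2/(\sqrt m+1)$. For fixed $\lambda$ and $m\to\infty$ it forces $L\to1$, and hence
\[1-L(m,\lambda)\sim(1+\lambda)(\lambda m)^{-\lambda/(1+\lambda)}.\]

To compare with \cite[Theorem 7]{wm}, write the bound stated there as $\lambda m^\lambda/D$, where $D=\lambda m^\lambda+\lambda+1$. Substituting it into \eqref{eq:L} shows that $L(m,\lambda)$ is strictly smaller exactly when $m^\lambda D^{1/\lambda}>m-1$. This holds for all $m$ if $\lambda\ge1$, and for any $\lambda$ once $\lambda m^{\lambda^2}\ge1$. Table~\ref{tab} gives some values. When the reverse strict inequality holds, the earlier bound is false.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
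\toprule
$m$&$\lambda=1/2$&$\lambda=1$&$\lambda=2$\\
\midrule
9&0.660 (0.500)&0.500 (0.182)&0.353 (0.018)\\
100&0.353 (0.231)&0.182 (0.020)&0.083 (0.00015)\\
\bottomrule
\end{tabular}
\caption{The guaranteed fraction $1-L(m,\lambda)$ of the optimal welfare. The guarantee stated in \cite{wm} is in parentheses.}\label{tab}
\end{table}

\begin{example}\label{ex:false}
Let $\lambda=1/6$, $f(t)=t^{5/6}$ and $m=65$. Take a single-minded profile with two supporters of alternative $1$ and one supporter of each other alternative. The outcome has $x_1=1/2$ and $x_j=1/128$ for $j>1$. Its welfare is $3/2$ and the optimum is $2$, so $\wl(x)=1/4$. Theorem 7 of \cite{wm} gives a bound below $0.23$, and Corollary 8 there gives a bound below $1/7$.
\end{example}

The faulty step in \cite{wm} is the inequality $g(t)\le t\,g(t^*)/t^*$, where $g(t)=t(1-t^\lambda)$ and $t^*$ maximizes $g$. It fails for $0<t<t^*$.

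\begin{corollary}[Approval utilities]\label{cor:approval}
Theorems~\ref{thm:main} and~\ref{thm:iav}, including tightness, remain true if each agent approves a nonempty set $A_i\subseteq[m]$ and has satisfaction $\sum_{j\in A_i}x_j$.
\end{corollary}
\begin{proof}
Let $x^i$ be the indicator vector of $A_i$, so that the satisfaction is $|x^i\cap x|$. The assumption $|x^i|=1$ was used for two facts only: the uniform allocation gives everyone at least $1/m$, and an agent with satisfaction below $1$ lies in some $s^\up_k$. Both hold for any $x^i\in[0,1]^m$ with $|x^i|\ge1$. Single-minded profiles belong to both models.
\end{proof}

\subsection{Approximate AFS}

\begin{definition}
Fix $\alpha\in(0,1)$ and $\lambda\in(0,1]$. For $a\in(0,1)$, let
\[
b(a)=\min(1,\,2-\alpha-a),\qquad H(a)=\frac{1-a}{a^\lambda},\qquad G(a)=\frac{H(a)}{b(a)^{1-\lambda}}.
\]
Define $A$ and $A^*$ by $H(A)=G(A^*)=(1-\alpha)/\alpha$.
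\end{definition}

The ratio $(1-a)/b(a)$ is strictly decreasing, and $G(a)=\big(\frac{1-a}a\big)^\lambda\big(\frac{1-a}{b(a)}\big)^{1-\lambda}$. So both $H$ and $G$ decrease strictly from $\infty$ to $0$, and $A,A^*$ are well defined. For $\lambda=1$ both equal $\alpha$. For $\lambda<1$, evaluating $H$ at $\alpha^{1/\lambda}$ and $\alpha$, and $G$ at $\alpha$, shows that
\[\alpha^{1/\lambda}<A<\alpha,\qquad\text{and}\qquad A^*\ge\alpha\iff\alpha\ge2/3.\]
If $\alpha\le1/2$, then $b(A)=1$ and so $A^*=A$. For instance, at $\alpha=\lambda=1/2$ we get $A\approx0.382$, whereas $\alpha^{1/\lambda}=0.25$.

\begin{theorem}\label{thm:afs}
Let $0<\lambda\le1$, let $x=T_f(\vec x)$, and let $s$ be $\alpha$-cohesive.
\begin{enumerate}
\item[(a)] If $\lambda\le IAV_f\le1$, then $\pi^s_x\ge A$.
\item[(b)] If $f=f_\lambda$, then $\pi^s_x\ge\min(\alpha,A^*)$, and no larger bound holds for all $n$ and $m$.
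\end{enumerate}
In particular, for $\alpha\le1/2$ no larger bound holds in (a) for all $n$ and $m$.
\end{theorem}
\begin{proof}
Let $z=\bigcap_{i\in s}x^i$ and $o=[n]\setminus s$, so that $|o|/|s|\le(1-\alpha)/\alpha$. If $z\le x$ coordinatewise, then $\pi^s_x\ge\alpha$ and both bounds hold. Otherwise $s\subseteq s^\up_k$ for some $k$, and \eqref{eq:mrs} gives
\begin{equation}\label{eq:group}
\sum_{i\in s}w_i\le mc^\dn_j\qquad\text{whenever }x_j>0.
\end{equation}
Put $r_j=(x_j-z_j)_+$. For $i\in s$,
\[\pi^i_x-1+|r|=\sum_j\big(\min(x^i_j,x_j)-\min(z_j,x_j)\big).\]
The $j$th term lies in $[0,x^i_j-z_j]$, and it equals $r_j$ if $i\in s^\dn_j$. Hence
\[\sum_{j:i\in s^\dn_j}r_j\le\pi^i_x-1+|r|\le1-\alpha\qquad(i\in s).\]
Averaging the second inequality over $s$ and using $|r|\le1$, we get $|r|\le b:=b(\pi^s_x)$. For $i\in o$ we therefore have $\sum_{j:i\in s^\dn_j}r_j\le\min(\pi^i_x,b)$. Multiply \eqref{eq:group} by $r_j$, sum over $j$, and cancel $|r|\sum_{i\in s}w_i$. This yields
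\begin{equation}\label{eq:afs}
\sum_{i\in s}w_i(1-\pi^i_x)\le\sum_{i\in o}w_i\min(\pi^i_x,b)\le|o|\,bf'(b).
\end{equation}
The last step holds because $f'$ decreases while $tf'(t)$ is nondecreasing.

By Lemma~\ref{lem:iav}, $w_i\ge f'(1)(\pi^i_x)^{-\lambda}$ and $0<bf'(b)\le f'(1)$. The function $H(a)=a^{-\lambda}-a^{1-\lambda}$ is convex, so the left side of \eqref{eq:afs} is at least $f'(1)|s|H(\pi^s_x)$. Thus $H(\pi^s_x)\le(1-\alpha)/\alpha$, which proves (a). For $f_\lambda$ we have $f'(1)=1$ and $bf'(b)=b^{1-\lambda}$. Then $G(\pi^s_x)\le(1-\alpha)/\alpha$, which proves the bound in (b).

\emph{Approaching $A^*$.}
Take $a\in(A^*,1)$ such that $1-(1-a)/b(a)=d/M$ for integers $0<d<M$. Such $a$ are dense. Write $b=b(a)$, and use alternatives $0,1,\dots,M$.
\begin{itemize}
\item Each agent in $s$ puts $b/M$ on each of $d$ cyclically consecutive alternatives among $1,\dots,M$, and all $M$ starting points are used equally often. She puts the remainder $2-a-b\ge\alpha$ on alternative $0$.
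\item Each agent in $o$ puts $1/M$ on each of $1,\dots,M$.
\end{itemize}
Since $G(a)<(1-\alpha)/\alpha$ and $G(a)<(b/a)^\lambda$, we can choose the group sizes so that
\[G(a)\le|o|/|s|\le\min\big((1-\alpha)/\alpha,\ (b/a)^\lambda\big).\]
Then $s$ is $\alpha$-cohesive. The allocation $x=(1-b,b/M,\dots,b/M)$ gives satisfaction $a$ in $s$ and $b$ in $o$. Let $P=|s|a^{-\lambda}$. We have $mc^\dn_0\ge mc^\up_0=P$, and for $j\ge1$,
\[mc^\up_j\le|o|b^{-\lambda}\le P\le|o|b^{-\lambda}+Pd/M=mc^\dn_j .\]
The two middle inequalities restate $|o|/|s|\le(b/a)^\lambda$ and $|o|/|s|\ge G(a)$. So $x$ is optimal, and $\pi^s_x=a$.

\emph{Attaining $\alpha$.}
It remains to treat $A^*>\alpha$, in which case $\alpha\ge2/3$. Let each of $\lceil\alpha n\rceil$ agents put $\alpha$ on alternative $1$ and $1-\alpha$ on an alternative of her own. Let the others be single-minded for alternative $2$. At $x=(\alpha,1-\alpha,0,\dots,0)$ we have $mc^\up_1=0$ and
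\[mc^\up_2=mc^\dn_2\le n(1-\alpha)^{1-\lambda}\le n\alpha^{1-\lambda}\le mc^\dn_1.\]
Each remaining alternative has $mc^\up_j=\alpha^{-\lambda}$, which is at most $mc^\dn_2$ for large $n$. So $x$ is optimal, and the cohesive group has satisfaction exactly $\alpha$.
\end{proof}

Inequality \eqref{eq:group} also handles power rules with $\lambda>1$, which \cite[Theorem 9]{wm} does not cover.

\begin{proposition}
Let $\lambda>1$, let $x=T_{f_\lambda}(\vec x)$, and let $s$ be $\alpha$-cohesive. Then
\[
\pi^s_x\ge\min\bigg(\alpha,\ \Big[1+(m-1)^{1-1/\lambda}\Big(\frac{1-\alpha}{\alpha}\Big)^{1/\lambda}\Big]^{-1}\bigg).
\]
For every $m$ and $\alpha\ge1/m$, no larger bound holds for all $n$.
\end{proposition}
\begin{proof}
As before, either $\pi^s_x\ge\alpha$, or $s\subseteq s^\up_k$ for some $k$ and \eqref{eq:group} holds. In the latter case, cancel the common agents in \eqref{eq:group}, multiply by $x_j^\lambda$ and sum over $j$:
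\[\sum_{i\in s}w_i\sum_{j:x^i_j<x_j}x_j^\lambda\le\sum_{i\notin s}w_i\sum_{j:x^i_j\ge x_j}x_j^\lambda.\]
Each inner sum on the right is at most $(\pi^i_x)^\lambda=1/w_i$. Each inner sum on the left involves at most $m-1$ coordinates, whose total is at least $1-\pi^i_x$. It is therefore at least $(m-1)^{1-\lambda}(1-\pi^i_x)^\lambda$. Since $(1/t-1)^\lambda$ is convex on $(0,1]$, we obtain
\[(1/\pi^s_x-1)^\lambda\le(m-1)^{\lambda-1}(1-\alpha)/\alpha,\]
as required. For $\alpha\ge1/m$ the minimum equals its second term. Single-minded profiles approach that term when a share tending to $\alpha$ from above supports alternative $1$ and the other agents split evenly among the other alternatives.
\end{proof}

\subsection{Egalitarian Loss}

\begin{definition}
For $n\ge2$ and $\lambda>0$, put $N=n-1$ and
\[F(d)=\frac{d+Nd^{1/\lambda}}{d+N},\qquad\Gamma(n,\lambda)=\max_{d\in[1,N]}F(d).\]
\end{definition}

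\begin{theorem}\label{thm:egal}
Let $x=T_f(\vec x)$ with $IAV_f\ge\lambda>0$ and $n\ge2$. Then
\[\el(x)\le1-1/\Gamma(n,\lambda).\]
\begin{enumerate}
\item[(a)] If $(1-2/\lambda)N^{1/\lambda}\le1$, and in particular if $\lambda\le2$, the bound equals $1-2/(1+N^{1/\lambda})$. For every $m\ge2$, the rule $T_{f_\lambda}$ then attains it on a single-minded profile.
\item[(b)] For every $\lambda$ and $m\ge n$, there is a profile on which the loss of $T_{f_\lambda}$ is at least $\frac n{n+1}$ times the bound.
\end{enumerate}
\end{theorem}

The bound of \cite{wm} is $\gamma=\max_{\omega\in[0,1]}\min\big(m\omega,1-(\omega/N)^{1/\lambda}\big)$. Taking $\omega=1/m$ gives $1-\gamma\le(mN)^{-1/\lambda}$, whereas $\Gamma(n,\lambda)\le N^{1/\lambda}$. So the guaranteed fraction of the maxmin value grows by a factor of at least $m^{1/\lambda}$.

\begin{proof}
Let agent $1$ have the smallest satisfaction $u>0$ under $x$. Let $y$ be a maxmin allocation, with value $v$. Since $F(1)=1$, we may assume $v>u$, so that $u<1$ and $w_1>0$. For $i\ge2$, put $q_i=w_i/w_1$ and $e_i=|x^i\cap x^1|$. Lemma~\ref{lem:iav} gives
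\begin{equation}\label{eq:q}
0\le q_i\le(u/\pi^i_x)^\lambda\le1.
\end{equation}
Applying \eqref{eq:vi} to the allocation $x^1$ gives
\begin{equation}\label{eq:peak}
1\le\sum_{i\ge2}q_i\,\frac{\pi^i_x-e_i}{1-u}.
\end{equation}
The $\ell_1$ triangle inequality between $x^i$ and $x^1$, taken through $x$ and through $y$, gives
\begin{equation}\label{eq:tri}
\pi^i_x-e_i\le1-u,\qquad e_i\ge2v-1.
\end{equation}

\emph{The case $\lambda\le1$.}
Let $Z=2v-u>0$. We claim that
\[\frac{\pi^i_x-e_i}{1-u}\le\min\Big(1,\frac{\pi^i_x}Z\Big).\]
For $\pi^i_x\ge Z$, this is the first inequality of \eqref{eq:tri}. For $\pi^i_x<Z$, let $c=(2v-1)_+$. Then $e_i\ge c$ and $Z\le1-u+c$, so the left side is at most $(\pi^i_x-c)/(1-u)$. As $\pi^i_x\le1-u+c$, this is at most $\pi^i_x/(1-u+c)\le\pi^i_x/Z$, proving the claim.

Now $\min(1,t)\le t^\lambda$, so \eqref{eq:peak} and \eqref{eq:q} yield $1\le N(u/Z)^\lambda$. This rearranges to $v/u\le(1+N^{1/\lambda})/2=F(N)$.

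\emph{The case $\lambda>1$.}
By \eqref{eq:q}--\eqref{eq:tri}, $Q=\sum_{i\ge2}q_i$ lies in $[1,N]$. Apply \eqref{eq:vi} to $y$, and then use \eqref{eq:q} and Jensen's inequality:
\[
v(1+Q)\le u+\sum_{i\ge2}q_i\pi^i_x\le u\Big(1+\sum_{i\ge2}q_i^{1-1/\lambda}\Big)\le u\big(1+Q(N/Q)^{1/\lambda}\big).
\]
Hence $v/u\le F(N/Q)\le\Gamma(n,\lambda)$. This proves the upper bound.

\emph{Profiles with $v/u\ge F(d)$.}
Let $d\in[1,N]$ be an integer, and set $g=\gcd(N,d)$, $M=N/g$ and $\ell=d/g$. Use alternatives $0,\dots,M$, and leave any further alternatives unsupported. Agent $1$ is single-minded for alternative $0$. Each other agent splits her budget evenly among $\ell$ cyclically consecutive alternatives of $1,\dots,M$, with $g$ agents for each starting point. Each of these alternatives has $d$ supporters.

Consider the allocation with $x_0=t$ and $x_j=(1-t)/M$ for $1\le j\le M$. It gives $t$ to agent $1$ and $(1-t)d/N$ to everyone else. At $t=d/(d+Nd^{1/\lambda})$, the others get $d^{1/\lambda}t$. Then $mc^\up_j=mc^\dn_j=t^{-\lambda}$ for $j=0,\dots,M$, so this allocation is optimal for $f_\lambda$. At $t=d/(d+N)$, everyone gets $t$. Thus $v/u\ge F(d)$.

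\emph{Parts (a) and (b).}
The derivative $F'(d)$ has the sign of
\begin{equation}\label{eq:sign}
1+\frac N\lambda d^{1/\lambda-1}-\Big(1-\frac1\lambda\Big)d^{1/\lambda}.
\end{equation}
This is positive for $\lambda\le1$. For $\lambda>1$ it decreases strictly in $d$, and at $d=N$ it equals $1-(1-2/\lambda)N^{1/\lambda}$. Under the hypothesis of (a), $F$ is therefore maximized at $d=N$. The profile above then has $M=1$ and is single-minded.

For (b), let $d^*$ maximize $F$ and take $d=\lceil d^*\rceil$. The profile needs $M+1\le n$ alternatives. Write $\Gamma=\Gamma(n,\lambda)$. Since $F(d)-1=N(d^{1/\lambda}-1)/(N+d)$,
\[F(d)-1\ge\frac{N+d^*}{N+d^*+1}(\Gamma-1)\ge\frac n{n+1}(\Gamma-1).\]
Dividing by $F(d)\le\Gamma$ gives $1-1/F(d)\ge\frac n{n+1}(1-1/\Gamma)$.
\end{proof}

\begin{example}[Single-minded profiles need not be worst]\label{ex:egal}
Take the power rule with $\lambda=3$, and let $n=325$ and $m\ge4$. By \eqref{eq:sign}, the unique maximizer of $F$ is $d=216$, where $F=4$. The corresponding profile has $M=3$, so the worst egalitarian loss is exactly $3/4$.

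Now consider a single-minded profile with supporter counts $1\le n_0\le\dots\le n_k$ on its supported alternatives. If $k=0$, there is no loss. Otherwise $v=1/(k+1)$, and by concavity
\[
\frac vu=\frac{1+\sum_{j=1}^k(n_j/n_0)^{1/3}}{k+1}\le\frac{1+k(324/k)^{1/3}}{k+1}=F(324/k)<4,
\]
because $324/k\ne216$ for integer $k$. Every single-minded profile thus has loss below $3/4$.
\end{example}

\section{Discussion}

When the number of agents is unrestricted, a planner can find the welfare guarantee of any CTR from single-minded profiles alone, and for a power rule it is enough to solve equation \eqref{eq:L}. The fairness guarantees behave differently. Our extremal profiles for AFS with $\lambda<1$, and for egalitarian loss in Example~\ref{ex:egal}, use agents whose proposals partly overlap.

Three cases remain open. We have not determined the exact welfare loss when both $n$ and $m$ are fixed. For $\alpha>1/2$ and $\lambda<1$, the AFS guarantee is exact for the power rule, but we do not know it for the whole class $\lambda\le IAV_f\le1$. Outside the range of Theorem~\ref{thm:egal}(a), a factor of at most $1+1/n$ remains in the egalitarian loss when $m\ge n$, and its dependence on smaller $m$ is unresolved.

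\end{document}
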